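# Self-scaling BFGS without line search for multiobjective optimization: local convergence at regular solutions with up to three objectives, and a counterexample with four

Claude

*Autonomous unpublished manuscript*

**Abstract** Morovati, Basirzadeh and Pourkarimi proved linear convergence of the multiobjective BFGS, self-scaling BFGS (SS-BFGS) and Huang BFGS (H-BFGS) methods without line search. They assumed that the generated matrices stay close to the Hessians. We study when this assumption can be removed near an efficient solution with positive definite Hessians. For SS-BFGS the answer depends on the number $m$ of objectives. Suppose that the Hessians are Dini continuous, and that either $m\le2$, or $m=3$ and the Jacobian has rank two. Then the method converges locally from arbitrary positive definite initial matrices, at a six-step Q-superlinear rate. For every $m\ge4$ there are a strongly convex problem with Hölder continuous Hessians and initial matrices for which a solution with Jacobian rank $m-1$ is unstable. Local linear convergence holds for every $m$ if the Hessians are Dini continuous and the initial matrices have relative condition numbers below $(3+\sqrt5)/2$. The BFGS and H-BFGS methods converge locally and R-superlinearly for every $m$, with continuous Hessians and arbitrary positive definite initial matrices.

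**Keywords** Quasi-Newton methods · Multiobjective optimization · Self-scaling update · Superlinear convergence

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

A multiobjective optimization problem asks for points at which no objective can be improved unless another one becomes worse. Scalarization methods find such points by means of parameters chosen in advance. Descent methods avoid this choice by computing a direction that decreases all objectives together. Examples are the steepest descent method of Fliege and Svaiter (2000) and the Newton method of Fliege et al. (2009). Qu et al. (2011) and Povalej (2014) replaced the Hessians in the latter by quasi-Newton matrices.

Morovati et al. (2018) compared three updates in this setting: BFGS, the self-scaling BFGS (SS-BFGS) update of Oren and Luenberger (1974), and a Huang-type update (H-BFGS) that also uses function values (Zhang and Xu 2001). SS-BFGS without line search was one of the two best methods in their experiments. Their Theorem 7 shows that, for strongly convex objectives and a short first step, the unit steps decrease geometrically. It assumes that the generated matrices are uniformly close to the Hessians, and its proof uses this at every iteration. The assumption cannot be checked beforehand, and identity initial matrices usually violate it.

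Later work obtains convergence by safeguarding the step. Peng and Ren (2021) treat the same three updates with unit steps and prove stationarity of accumulation points. However, they add to the subproblem a proximal term whose coefficient exceeds half the Lipschitz constant of the gradients. Prudente and Souza (2022, 2024) prove global and superlinear convergence of BFGS-type methods with Wolfe line searches.

For one objective, unit-step BFGS is well understood (Broyden et al. 1973; Rodomanov and Nesterov 2021). That theory does not cover SS-BFGS, whose scaling factors need not tend to one. Nocedal and Yuan (1993) analysed SS-BFGS with line searches. They showed that its directions approach the Newton direction, but that the step lengths needed for superlinear convergence can alternate between values near $2$ and $1/2$. We know of no published local convergence theorem for unit-step SS-BFGS on nonquadratic functions with arbitrary initial matrices.

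This paper analyses the unmodified unit-step methods near solutions with positive definite Hessians. All hypotheses concern the problem and the initial data.

The main result is Theorem 1. With Dini continuous Hessians, SS-BFGS converges locally and six-step superlinearly from any positive definite initial matrices in two cases: at most two objectives, or three objectives with affinely independent gradients. The same theorem gives linear convergence for any number of objectives under a condition on the initial matrices alone.

Theorem 3 shows that the bound of three objectives is sharp. With four or more, iterates that start arbitrarily near a regular solution can leave a fixed neighbourhood of it. Theorem 2 shows that BFGS and H-BFGS have no such restriction.

Section 2 fixes the notation, and Sect. 3 describes the methods. Convergence is proved in Sect. 4. Section 5 contains the counterexamples, and Sect. 6 discusses the scope of the results.

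## 2 Preliminaries

Let $V\subset\mathbb R^n$ be open and let $F=(F_1,\dots,F_m)\in C^2(V,\mathbb R^m)$. We consider the problem

$$\min_{x\in V}F(x).$$

The Jacobian of $F$ is $JF$, the Hessian of $F_j$ is $HF_j$, and $G[x,r]$ is the closed ball with centre $x$ and radius $r$. For $A\succ0$ we put $\|d\|_A=(d^TAd)^{1/2}$. The unit simplex of $\mathbb R^m$ is $\Delta$. A superscript $\mu\in\Delta$ denotes an average over the objectives, as in $g^\mu=\sum_j\mu^jg^j$ and $A^\mu=\sum_j\mu^jA_j$.

**Definition 1** A point $x^*\in V$ is *efficient* if no $x\in V$ satisfies $F(x)\le F(x^*)$ and $F(x)\ne F(x^*)$. It is *locally efficient* if this holds in a neighbourhood of $x^*$. It is *critical* if $\sum_j\lambda^j\nabla F_j(x^*)=0$ for some $\lambda\in\Delta$. A critical point is *regular* if $JF(x^*)$ has rank $m-1$.

A critical point with positive definite Hessians is a strict local minimizer of $\sum_j\lambda^jF_j$, so it is locally efficient. Regularity is the usual rank condition (Hillermeier 2001). For $m\ge2$, a critical point is regular exactly when its gradients are affinely independent, that is, when

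$$\sigma(x):=\min\Big\{\Big\|\sum_jv_j\nabla F_j(x)\Big\|:\ \sum_jv_j=0,\ \sum_j|v_j|=1\Big\}$$

is positive at that point.

**Definition 2** The Hessians have *modulus* $\omega$ on a set if $\omega$ is nondecreasing and $\|HF_j(x)-HF_j(z)\|\le\omega(\|x-z\|)$ on that set for all $j$. They are *Dini continuous* if one can take $\int_0^1\omega(t)\,dt/t<\infty$.

Hölder continuous Hessians are Dini continuous.

For $B,H\succ0$, let $\kappa(B,H)$ be the ratio of the largest to the smallest eigenvalue of $H^{-1}B$. We also use the logarithm of the measure of Dennis and Wolkowicz (1993),

$$\chi(B,H)=\ln\frac{\operatorname{tr}(H^{-1}B)}{n\det(H^{-1}B)^{1/n}} .$$

Clearly $0\le\chi\le\ln\kappa$. If $e^{-t}H\preceq H'\preceq e^tH$, then replacing $H$ by $H'$ changes each eigenvalue by a factor in $[e^{-t},e^t]$. Hence

$$\kappa(B,H')\le e^{2t}\kappa(B,H),\qquad \chi(B,H')\le\chi(B,H)+2t. \tag{1}$$

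## 3 Quasi-Newton optimization methods

### 3.1 Updates for a single objective

Let $f$ be strongly convex, let $d\neq0$ be a step from $x$, and put $y=\nabla f(x+d)-\nabla f(x)$ and $c=d^Ty$. The SS-BFGS update of $B\succ0$ is

$$B^+=\frac{c}{d^TBd}\Big(B-\frac{Bdd^TB}{d^TBd}\Big)+\frac{yy^T}{c}. \tag{2}$$

The other two updates have the form

$$B^+=B-\frac{Bdd^TB}{d^TBd}+\hat c\,\frac{yy^T}{c^2}. \tag{3}$$

BFGS takes $\hat c=c$. H-BFGS, with the safeguard used by Morovati et al. (2018) and a fixed $\varepsilon_0\in(0,1)$, takes

$$\hat c=\max\big\{\varepsilon_0c,\ c+6(f(x)-f(x+d))+3(\nabla f(x)+\nabla f(x+d))^Td\big\}.$$

All three updates preserve positive definiteness and commute with linear changes of variables.

The first part of the next lemma goes back to Oren and Luenberger (1974). The second is a trace and determinant estimate of the kind used by Nocedal and Yuan (1993).

**Lemma 1** *Let $y=Hd$ with $H\succ0$, and put*

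$$\kappa=\kappa(B,H),\qquad q=\frac{d^TBd}{d^Ty},\qquad \vartheta=\frac{\|q^{-1}Bd-y\|_{H^{-1}}}{\|d\|_H}.$$

*The update (2) has the following properties.*

1. *$\kappa(B^+,H)\le\kappa$ and $\kappa^{-1}H\preceq B^+\preceq\kappa H$.*
2. *$\chi(B^+,H)\le\chi(B,H)-\vartheta^2/(n\kappa)$.*
3. *If $Bd=qy$, then $B^+=B/q$.*

*Proof* We may take $H=I$ and $\|d\|=1$. Put $X=B/q$. Since $d^TXd=1$, the extreme eigenvalues of $X$ satisfy $l\le1\le u=\kappa l$.

We have $B^+=X-Xdd^TX+dd^T$, so $B^+d=d$. For $z\perp d$,

$$z^TB^+z=\min_t\,(z+td)^TX(z+td)\in[\,l\|z\|^2,\ u\|z\|^2\,].$$

This proves Part 1. Part 2 follows from $\det B^+=\det X$, $\operatorname{tr}B^+=\operatorname{tr}X-\vartheta^2$ and $\operatorname{tr}X\le n\kappa$. In Part 3 we have $Xd=d$, so $B^+=X$. □

### 3.2 Methods for multiobjective optimization

Given gradients $g^j$ and matrices $B^j\succ0$, the search direction $d$ is the unique solution of

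$$\alpha=\min_{d\in\mathbb R^n}\ \max_j\ \Big((g^j)^Td+\tfrac12d^TB^jd\Big). \tag{4}$$

The Karush–Kuhn–Tucker conditions are necessary and sufficient for this problem (Fliege et al. 2009). They state that, for some $\lambda\in\Delta$,

$$g^\lambda+B^\lambda d=0,\qquad (g^j)^Td+\tfrac12d^TB^jd\le\alpha\quad\text{for all } j,\text{ with equality if }\lambda^j>0. \tag{5}$$

It follows that

$$(g^\mu)^Td+\tfrac12d^TB^\mu d\le\alpha=-\tfrac12d^TB^\lambda d\qquad\text{for all }\mu\in\Delta. \tag{6}$$

In particular,

$$\|d\|\le\|g^\mu\|/a\qquad\text{for all }\mu\in\Delta,\ \text{ if all }B^j\succeq aI. \tag{7}$$

**Algorithm 1. Quasi-Newton method without line search**

1. (Initialization) Choose $x_0\in V$, matrices $B_0^j\succ0$ and one of the three updates. Set $k=0$.
2. (Main loop)
   - (a) Solve (4) with $g_k^j=\nabla F_j(x_k)$ and $B_k^j$ to obtain $d_k$, $\alpha_k$ and $\lambda_k$.
   - (b) If $d_k=0$, stop. Otherwise set $x_{k+1}=x_k+d_k$.
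   - (c) Update each $B_k^j$ using $d_k$ and $y_k^j=g_{k+1}^j-g_k^j$. Increase $k$ and return to (a).

For $B_0^j=I$ this is Algorithm 2 of Morovati et al. (2018) with zero tolerance. If it stops, the last iterate is critical. Asymptotic rates below refer to infinite runs.

We write $H_k^j=HF_j(x_k)$ and $\bar H_k^j=\int_0^1HF_j(x_k+td_k)\,dt$. The number $\vartheta$ of Lemma 1 for $B_k^j$, $\bar H_k^j$ and $d_k$ is denoted by $\vartheta_k^j$. As in Fliege et al. (2009), we use the old multiplier at the new point. By (5),

$$g_{k+1}^{\lambda_k}=\sum_j\lambda_k^j(\bar H_k^j-B_k^j)d_k. \tag{8}$$

## 4 Convergence analysis

### 4.1 The SS-BFGS method

Lemma 1 will show that $\vartheta_k^j$ is small at all but a bounded number of iterations. We first study consecutive iterations of this kind.

Fix $n$, $m$ and $0<a'\le b'$. An *$\varepsilon$-segment of length $N$* consists of consecutive SS-BFGS iterations for some problem, renumbered $0,\dots,N$, with two properties:

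- The matrices $A_j:=H_0^j$, $B_k^j$ $(k\le N)$ and $\bar H_k^j$ $(k<N)$ lie between $a'I$ and $b'I$.
- We have $\|\bar H_k^j-A_j\|\le\varepsilon$ and $\vartheta_k^j\le\varepsilon$ for all $j$ and all $k<N$.

By (7) and (8), the first property alone gives

$$\|d_{k+1}\|\le L\|d_k\|,\qquad L=b'/a'. \tag{9}$$

**Lemma 2**

1. *Let $1\le\kappa_1<(3+\sqrt5)/2$. There are $N$ and $\varepsilon>0$ such that $\|d_N\|\le\frac12\|d_0\|$ on every $\varepsilon$-segment of length $N$ with $\max_j\kappa(B_0^j,A_j)\le\kappa_1$.*
2. *Let $m\le3$ and $\gamma>0$. There is $\varepsilon>0$ such that $\|d_6\|\le\gamma\|d_0\|$ on every $\varepsilon$-segment of length $6$, provided that $\|d_0\|\le\varepsilon\sigma(x_0)$ when $m=3$.*

*Proof* **Passing to a limit.** Suppose that, for fixed $N$ and $\gamma$, there is a sequence of $\varepsilon$-segments of the stated kind with $\varepsilon\to0$ and $\|d_N\|>\gamma\|d_0\|$.

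Divide all steps and gradients of each segment by $\|d_0\|$. This preserves (2) and (5), with $\alpha$ divided by $\|d_0\|^2$, and it divides $\sigma(x_0)$ by $\|d_0\|$. By (9), the steps are now bounded and bounded away from zero.

Along a subsequence, the steps, matrices, multipliers and values $\alpha_k$ converge. We use the same symbols for their limits. The gradients need not be bounded, but the differences $g_k^j-g_0^j$ are.

In the limit there are numbers $q_k^j>0$ such that

$$B_k^jd_k=q_k^jA_jd_k,\qquad B_{k+1}^j=B_k^j/q_k^j\qquad(k<N).$$

Hence $B_0^jd_k=q_0^j\cdots q_k^j\,A_jd_k$. Put $\langle k,l\rangle_j=d_k^TA_jd_l$. Eigenvectors of $A_j^{-1}B_0^j$ with distinct eigenvalues are $A_j$-orthogonal, so

$$\langle k,l\rangle_j=0\qquad\text{if }k<l<N\text{ and }q_{k+1}^j\cdots q_l^j\ne1. \tag{10}$$

Apply (6) at iteration $k+1$ with $\mu=\lambda_k$, and use (8). In the limit this gives

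$$\sum_j\lambda_k^j\Big[(1-q_k^j)\langle k,k+1\rangle_j+\tfrac12d_{k+1}^TB_{k+1}^jd_{k+1}\Big]\le\alpha_{k+1}<0\qquad(k<N). \tag{11}$$

**Part 1.** Take $\gamma=1/2$. Since $A_jd_k=B_{k+1}^jd_k$, completing the square shows that the bracket in (11) is at least $-\frac12(1-q_k^j)^2\langle k,k\rangle_j$.

For $k\ge1$, the number $q_k^j$ is a ratio of two eigenvalues of $A_j^{-1}B_0^j$. Therefore $(1-q_k^j)^2\le\nu q_k^j$, where $\nu=(\kappa_1-1)^2/\kappa_1<1$. It follows that $|\alpha_{k+1}|\le\nu|\alpha_k|$ for $1\le k<N$, and so $\|d_N\|^2\le L^3\nu^{N-1}$. This is a contradiction if $N$ was chosen with $L^3\nu^{N-1}<1/4$.

**Part 2.** Now $N=6$. Define

$$P=\{j:\lambda_k^j>0\text{ for some }k\le5\},\qquad J_k=\{j\in P:q_k^j\ne1\}\quad(k\le5).$$

By (11), for each $k\le5$ there is $j\in J_k$ with $\lambda_k^j>0$ and $\langle k,k+1\rangle_j\ne0$. Call such an index a *carrier* at $k$. By (10), a carrier at $k\le4$ does not belong to $J_{k+1}$. Thus

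$$J_k\not\subset J_{k+1}\quad(0\le k\le4),\qquad \emptyset\ne J_k\ne P\quad(1\le k\le5). \tag{12}$$

In particular $|P|\ge2$, which settles the case $m=1$.

For $k\le4$, relations (5) and (8) show that $\sum_j(\lambda_{k+1}^j-\lambda_k^j)g_{k+1}^j$ converges to

$$\xi_k:=\sum_j\lambda_k^j(q_k^j-1)A_jd_k-\sum_j\lambda_{k+1}^jq_{k+1}^jA_jd_{k+1}. \tag{13}$$

Suppose that $|P|=2$. By (12), the sets $J_1,\dots,J_5$ are singletons that alternate. By (10), $\langle k-1,k+1\rangle_j=0$ for $j\in P$ and $1\le k\le4$. Also $(q_k^j-1)\langle k-1,k\rangle_j=0$. Consequently,

$$\xi_k^Td_{k-1}=0\quad(1\le k\le4),\qquad \xi_k^Td_{k+2}\ne0\quad(0\le k\le3)\qquad\text{if }|P|=2. \tag{14}$$

In the second product, the only nonzero term comes from the carrier at $k+1$.

After passing to a further subsequence, one of two cases occurs.

*Case A: the rescaled numbers $\sigma(x_0)$ tend to infinity.* By hypothesis, this is always so when $m=3$.

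Along the sequence, $\sum_j(\lambda_{k+1}^j-\lambda_k^j)g_0^j$ is bounded. By the definition of $\sigma$, the limits $\lambda_0,\dots,\lambda_5$ are therefore equal to a single vector $\lambda$, whose support is $P$. For $j\in P$ and $l\le5$, equality eventually holds in (5) at iteration $l$, so $(g_0^j)^Td_l$ is bounded. Hence

$$\xi_k^Td_l=\lim\sum_{j\notin P}(\lambda_{k+1}^j-\lambda_k^j)\,(g_0^j)^Td_l\qquad(k\le4,\ l\le5),$$

where the terms on the right are taken before the limit. The matrix $(\xi_k^Td_l)$ thus has rank at most $m-|P|$.

If $|P|=2$, this rank is at most one. But by (14), the submatrix with $k\in\{0,3\}$ and $l\in\{2,5\}$ is triangular with nonzero diagonal. So $|P|=m=3$, and all products $\xi_k^Td_l$ vanish.

Put $T(k,l)=\sum_j\lambda^jq_k^j\langle k,l\rangle_j$ and $S(k,l)=\sum_j\lambda^j\langle k,l\rangle_j$. By (13),

$$T(k+1,l)=T(k,l)-S(k,l)=\sum_j\lambda^j(q_k^j-1)\langle k,l\rangle_j\qquad(k\le4,\ l\le5). \tag{15}$$

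Let $1\le k\le4$. By (10) and (15), $T(k+1,k-1)=0$. We claim that

$$J_{k+1}\not\subset J_k\quad\Longrightarrow\quad T(k,k+1)=0. \tag{16}$$

Indeed, under this assumption (12) shows that at least two indices belong to exactly one of $J_k$ and $J_{k+1}$. For these indices $\langle k-1,k+1\rangle_j=0$. Since $T(k+1,k-1)=0$, the same holds for the third index. Now (15) at $k-1$ gives (16).

Next, $J_{k+1}$ cannot have two elements. If it had, the missing index $j$ would be the carrier at $k$, and $T(k,k+1)=\lambda^jq_k^j\langle k,k+1\rangle_j\ne0$. On the other hand, $j\in J_k\neq P$ would force $J_{k+1}\not\subset J_k$. This contradicts (16).

Thus $J_2=\{j\}$ and $J_3$ are distinct singletons, and $T(2,3)=0$ by (16). Put $E=T(3,3)>0$. From (15) and $T(4,2)=0$ we obtain

$$E=-S(2,3)=-T(3,2).$$

With $p=1-q_2^j<1$, the last expression in (15) then gives

$$p\lambda^j\langle2,2\rangle_j=E,\qquad p\lambda^j\langle2,3\rangle_j=-E.$$

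So $0<p<1$, and the Cauchy–Schwarz inequality yields $\lambda^j\langle3,3\rangle_j\ge E/p>E$. But $q_3^j=1$, so $\lambda^j\langle3,3\rangle_j\le T(3,3)=E$. This is a contradiction.

*Case B: $m=2$ and the rescaled numbers $\sigma(x_0)$ are bounded.* Both $g_0^1-g_0^2$ and $g_0^{\lambda_0}$ are bounded. We may therefore assume that all gradients converge. Then

$$g_{k+1}^j=g_k^j+A_jd_k,\qquad \xi_k=(\lambda_{k+1}^1-\lambda_k^1)(g_{k+1}^1-g_{k+1}^2).$$

Let $k\in\{2,3\}$. By (14), $\xi_k\neq0$ and $g_{k+1}^1-g_{k+1}^2$ is orthogonal to $d_{k-1}$. By (8) and (10), so is $g_{k+1}^{\lambda_k}$. Hence both gradients at iteration $3$ are orthogonal to $d_1$, and both gradients at iteration $4$ are orthogonal to $d_2$.

Write $J_1=J_3=\{j\}$ and $J_2=\{i\}$. Since $\langle2,3\rangle_j=\langle1,2\rangle_i=0$, we obtain

$$(g_3^j)^Td_1=(g_3^j)^Td_2=(g_2^i)^Td_1=0.$$

Put $u=d_2+(1-q_1^j)d_1$. The first equation in (5), at iteration $1$, reads

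$$\lambda_1^j(g_3^j-A_ju)+\lambda_1^ig_2^i=0.$$

Multiplying by $u$ gives $\lambda_1^ju^TA_ju=\lambda_1^i(g_2^i)^Td_2\le0$. Since $j$ is the carrier at $1$, we have $\lambda_1^j>0$, and so $u=0$. But $u^TA_id_2=\langle2,2\rangle_i>0$. This contradiction completes the proof. □

We can now prove the main theorem.

**Theorem 1** *Let $n,m\ge1$, $0<a\le b$ and $1\le\bar\kappa<(3+\sqrt5)/2$. There are $C\ge1$, $\eta>0$ and $\rho\in(0,1)$, depending only on these numbers, with the following property. Run Algorithm 1 with the SS-BFGS update, and suppose that $G[x_0,r]\subset V$ and*

1. *$aI\preceq B_0^j\preceq bI$ and $aI\preceq HF_j(x)\preceq bI$ for all $j$ and all $x\in G[x_0,r]$;*
2. *the Hessians have modulus $\omega$ on $G[x_0,r]$;*
3. *$C\|d_0\|\le r$ and $\int_0^{C\|d_0\|}\omega(t)\,dt/t\le\eta$;*
4. *at least one of the following holds:*
   - *(i) $m\le2$;*
   - *(ii) $m=3$ and $C\|d_0\|\le\sigma(x_0)$;*
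   - *(iii) $\kappa(B_0^j,HF_j(x_0))\le\bar\kappa$ for all $j$.*

*Then:*

- *(a) $x_k\in G[x_0,r]$ and $\|d_k\|\le C\rho^k\|d_0\|$ for all $k$;*
- *(b) the iterates stop at, or converge to, a locally efficient solution $\hat x$;*
- *(c) in cases (i) and (ii), $\|x_{k+6}-\hat x\|=o(\|x_k-\hat x\|)$.*

*Proof* It suffices to find constants for each case separately. In cases (i) and (ii), put $\kappa_0=(b/a)^2$ and $W=1$. In case (iii), put $\kappa_0=\bar\kappa$ and choose $W>0$ with $\bar\kappa e^{4W}<(3+\sqrt5)/2$. In all cases, set

$$\kappa_1=\kappa_0e^{4W},\qquad a'=a/\kappa_1,\qquad b'=b\kappa_1,\qquad L=b'/a'.$$

Take $N$ and $\varepsilon$ from the relevant part of Lemma 2, with $\gamma=1/2$. Define

$$\Theta=mn\kappa_1\ln\kappa_1,\qquad K=\lfloor\Theta/\varepsilon^2\rfloor,\qquad \rho=2^{-1/N},\qquad C_1=(2L^N)^{K+1},$$

$$C=C_1\Big(2+\frac{1+b}{1-\rho}+\frac1\varepsilon\Big),\qquad \eta=\ln(1/\rho)\,\min\{aW,\varepsilon\}.$$

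We prove by induction that $\|d_k\|\le C_1\rho^k\|d_0\|$. Assume this for all indices below $k$. Then $x_0,\dots,x_k$ lie within distance $C_1\|d_0\|/(1-\rho)\le r$ of $x_0$. Since $\omega$ is nondecreasing,

$$\sum_{i<k}\omega(\|d_i\|)\le\frac1{\ln(1/\rho)}\int_0^{C_1\|d_0\|/\rho}\frac{\omega(t)}t\,dt\le\min\{aW,\varepsilon\}. \tag{17}$$

At iteration $i<k$, pass from $H_i^j$ to $\bar H_i^j$, apply Lemma 1, and then pass to $H_{i+1}^j$. Both changes of reference matrix satisfy (1) with $t=\omega(\|d_i\|)/a$. By (17), all the relative condition numbers that occur are at most $\kappa_1$. Hence $a'I\preceq B_i^j\preceq b'I$ for $i\le k$, and (9) holds for these iterations. Summing Part 2 of Lemma 1 and using $0\le\chi\le\ln\kappa$ gives

$$\sum_{i<k}\sum_j(\vartheta_i^j)^2\le mn\kappa_1(\ln\kappa_0+4W)=\Theta. \tag{18}$$

In case (ii), $\sigma$ is $b$-Lipschitz on the ball. Therefore

$$\sigma(x_i)\ge C_1\|d_0\|/\varepsilon\ge\|d_i\|/\varepsilon\qquad(i<k). \tag{19}$$

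Divide the first $k$ iterations into $\lfloor k/N\rfloor$ blocks of length $N$ and a shorter remainder. By (17)–(19), all but at most $K$ blocks are $\varepsilon$-segments to which Lemma 2 applies. Each of these at least halves the step length. Every other block, and the remainder, multiplies it by at most $L^N$. Thus

$$\|d_k\|\le L^N(2L^N)^K\,2^{-\lfloor k/N\rfloor}\|d_0\|\le C_1\rho^k\|d_0\|.$$

This completes the induction and proves (a).

The steps are summable, so an infinite run has a limit $\hat x$. Since $g_k^{\lambda_k}=-B_k^{\lambda_k}d_k\to0$, any accumulation point $\hat\lambda$ of the multipliers satisfies $\sum_j\hat\lambda^j\nabla F_j(\hat x)=0$. This proves (b).

The series in (17) and (18) converge. Hence, for every $\varepsilon'>0$, the iterations $k,\dots,k+6$ form an $\varepsilon'$-segment once $k$ is large. In case (ii), (19) also gives $\|d_k\|/\sigma(x_k)\to0$. Part 2 of Lemma 2 therefore shows that $\|d_{k+6}\|=o(\|d_k\|)$ in cases (i) and (ii). Together with (9), this gives

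$$\|x_{k+6}-\hat x\|\le\sum_{i\ge k+6}\|d_i\|=O(\|d_{k+6}\|)=o(\|d_k\|).$$

Finally, (7) with $\mu=\hat\lambda$ gives $\|d_k\|\le(b/a')\|x_k-\hat x\|$. This proves (c). □

**Corollary 1** *Fix any matrices $B_0^j\succ0$, and use the SS-BFGS update.*

1. *Let $x^*$ be a critical point near which the Hessians are positive definite and Dini continuous. Suppose that $m\le2$, or that $m=3$ and $x^*$ is regular. For every neighbourhood $U$ of $x^*$, all runs started sufficiently near $x^*$ remain in $U$. They converge six-step Q-superlinearly to locally efficient solutions.*
2. *For one or two strongly convex quadratic objectives on $\mathbb R^n$, the same convergence holds from every starting point.*

*Proof* By (7), $\|d_0\|=O(\|x_0-x^*\|)$. If $m=3$, then $\sigma(x_0)\to\sigma(x^*)>0$. So Theorem 1 applies with a small fixed $r$. For Part 2, take $\omega=0$ and $r$ large. □

*Remark 1* The hypotheses of Morovati et al. (2018, Theorem 7) give $B_k^j\succeq aI$, $H_k^j\succeq aI$ and $\|B_k^j-H_k^j\|<a/2$ along the run. These imply $\kappa(B_k^j,H_k^j)<9/4$. Case (iii) allows any bound below $(3+\sqrt5)/2\approx2.618$, and imposes it only at $k=0$. Cases (i) and (ii) require no closeness at all.

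### 4.2 The BFGS and H-BFGS methods

For the updates (3) we use the function $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$ of Byrd and Nocedal (1989). Rodomanov and Nesterov (2021) used potentials of this type to obtain explicit unit-step rates for one objective.

**Theorem 2** *Let $A_j=HF_j(x_0)\succeq aI$ with $a>0$, let $0\prec B_0^j\preceq bI$, and put $\Psi=\sum_j\psi(A_j^{-1/2}B_0^jA_j^{-1/2})$. Let $0<\theta\le1/10$ and $\delta=\theta/\sqrt m$. Suppose that $G[x_0,r]\subset V$, that $5(b/a)e^{20\Psi}\|d_0\|\le r$, and that*

$$(1-\delta)A_j\preceq HF_j(x)\preceq(1+\delta)A_j\qquad\text{for all } j \text{ and all }x\in G[x_0,r]. \tag{20}$$

*Then the BFGS and H-BFGS iterates of Algorithm 1 remain in $G[x_0,r]$ and satisfy*

$$\|d_k\|\le\frac{2b}a\,e^{\Psi/(5\theta^2)}(6\theta)^k\|d_0\|. \tag{21}$$

*They stop at, or converge R-superlinearly to, a locally efficient solution.*

*Proof* Assume that $x_0,\dots,x_k$ lie in the ball. Consider one objective at one iteration, in coordinates where $A_j=I$, and normalize the step so that $\|d\|=1$. Put

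$$q=d^TBd,\qquad z=\|Bd-qd\|,\qquad \varphi=q-1-\ln q+z^2/q.$$

Taking the trace and determinant in (3) gives

$$\psi(B^+)=\psi(B)-\varphi+\big(\hat c\,\|y\|^2/c^2-1-\ln\hat c\big). \tag{22}$$

We shall use the elementary bounds

$$\frac{(t-1)^2}{2\max\{1,t\}}\le t-1-\ln t\le\frac{(t-1)^2}{2\min\{1,t\}}\qquad(t>0). \tag{23}$$

At iterations before $k$, (20) gives $\|y-d\|\le\delta$. Hence $\|y\|^2\le2c-1+\delta^2\le c^2/(1-\delta^2)$.

Let $h(t)\in[1-\delta,1+\delta]$ be the normalized second derivative along the step. By Taylor's formula, the second entry in the H-BFGS maximum equals $\int_0^1(6t-2)h(t)\,dt$. Since $\int_0^1|6t-2|\,dt=5/3$, and $\hat c$ lies between this entry and $c$, both updates satisfy $|\hat c-1|\le5\delta/3$. By (23), the bracket in (22) is at most

$$\tfrac53\delta^2+\tfrac76\,\delta^2/(1-\delta^2)\le3\delta^2.$$

Applying (22) formally with $y=d$ and $\hat c=1$ also shows that $\varphi\le\psi(B)$. We use this at iteration $k$. Writing $u_i^2=2\sum_j\varphi_i^j$ with $u_i\ge0$, we obtain

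$$\sum_{i\le k}u_i^2\le2\Psi+6\theta^2k. \tag{24}$$

Put $\ell_i=u_i+u_i^2/2$. For $q\ge1$ we have $(\ln q)^2\le2\varphi$. For $q<1$, (23) gives $-\ln q\le\varphi+\sqrt{2\varphi}$. Also $(q-1)^2+z^2\le2\max\{1,q\}\varphi$. Therefore

$$|\ln q_i^j|\le\ell_i\quad(i\le k),\qquad \|y_i^j-B_i^jd_i\|_{A_j^{-1}}\le(\theta+u_i)e^{\ell_i/2}\|d_i\|_{A_j}\quad(i<k).$$

Let $R_i=\min_{\mu\in\Delta}\|g_i^\mu\|_{(A^\mu)^{-1}}$. For a minimizing $\mu$, (6) gives

$$R_i\|d_i\|_{A^\mu}\ge\tfrac12e^{-\ell_i}\big(\|d_i\|_{A^\mu}^2+\|d_i\|_{A^{\lambda_i}}^2\big).$$

Hence $\|d_i\|_{A^{\lambda_i}}\le e^{\ell_i}R_i$. By (8) and the Cauchy–Schwarz inequality,

$$R_{i+1}\le(\theta+u_i)e^{\ell_i/2}\|d_i\|_{A^{\lambda_i}}\le(\theta+u_i)e^{3\ell_i/2}R_i.$$

Write $w=u_i/\theta$. From $\theta\le1/10$ and $1+w\le3e^{(w-2)/3}$ we get

$$(\theta+u_i)e^{3\ell_i/2}\le3\theta e^{w^2/10},\qquad e^{\ell_i}\le2e^{w^2/10}.$$

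Multiply these estimates, and use (24), $3e^{3/5}<6$ and $R_0\le b\|d_0\|/\sqrt a$. This proves (21).

Condition (20) also holds with $\theta=1/10$. For that value, the right-hand sides of (21) sum to at most $r$. So $x_{k+1}$ lies in the ball, and the induction continues. The same estimates give $R_k\to0$. Thus the iterates converge to a critical point $\hat x$, which is locally efficient.

The derivation of (21) used only that (20) holds on a convex set containing the iterates. For any $\theta\in(0,1/10]$, it can therefore be repeated from a late iterate, on a small ball about $\hat x$. Hence $\limsup_k\|x_k-\hat x\|^{1/k}\le6\theta$ for every such $\theta$. □

By (7), Theorem 2 applies near every critical point with positive definite Hessians, for any fixed positive definite initial matrices.

## 5 Counterexamples

Throughout this section the update is SS-BFGS. The examples share the following pattern.

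Number objectives and coordinates modulo $p$, starting from zero, and let $e_k$ be the coordinate vectors. Suppose that $A_j\succ0$ has no off-diagonal entries in row $j-1$. Given $Q_j>0$, let $M_j$ be $A_j$ with the diagonal entry in that row divided by $Q_j$. Define

$$B_k^j=\begin{cases}Q_jM_j,&k\equiv j,\\ M_j,&\text{otherwise,}\end{cases}\qquad
q_k^j=\begin{cases}Q_j,&k\equiv j,\\ 1/Q_j,&k\equiv j-1,\\ 1,&\text{otherwise.}\end{cases} \tag{25}$$

Then

$$B_k^je_k=q_k^jA_je_k,\qquad B_{k+1}^j=B_k^j/q_k^j. \tag{26}$$

By Lemma 1, a step $d$ parallel to $e_k$, with $y=A_jd$, updates $B_k^j$ to $B_{k+1}^j$.

### 5.1 Three objectives without regularity

The superlinear rate for $m=3$ requires a regularity assumption.

**Proposition 1** *There are three strongly convex quadratics on $\mathbb R^3$ with common minimizer $0$, positive definite initial matrices, a point $x_0\ne0$ and a number $\tau\in(0,1)$ such that $\|x_k\|=\tau^k\|x_0\|$ for all $k$.*

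*Proof* By the intermediate value theorem, there is $\tau\in(0,1/10)$ with

$$\tfrac3{10}-\tfrac{123}{25}\tau^2=\tfrac4{15}h^2,\qquad h:=1-\tau^3.$$

Put $Q_j=Q=2h/3$, $K=Qh$, and

$$a_1=\frac3{10K},\qquad a_2=-\frac{123\tau}{25K},\qquad a_3=\frac{123}{25K}-5.$$

Then $a_1+\tau a_2=2/5$ and $a_2+\tau a_3=-5\tau$. Moreover, $a_1>0.45$, $|a_2|<0.74$ and $a_3>2.38$.

Let $A_j$ have the block $\left(\begin{smallmatrix}a_1&a_2\\a_2&a_3\end{smallmatrix}\right)$ on the coordinates $(j,j+1)$ and the entry $1$ on the coordinate $j-1$. It is positive definite. Take $F_j(x)=\frac12x^TA_jx$, the matrices (25) with $p=3$, and $x_0=-(1,\tau,\tau^2)$.

For $d=he_0$ we find

$$g_0^0+B_0^0d=-\big(\tfrac1{10},-\tfrac{2\tau}{25},\tau^2\big),\qquad g_0^1+B_0^1d=\big(\tfrac12,-\tfrac{2\tau}5,5\tau^2\big).$$

The models of objectives $0$ and $1$ in (4) both take the value $-h/4$. The model of objective $2$ takes the value $-h(a_3+\tau^2a_2-ha_3/2)<-h$. So (5) holds with $\lambda=(5/6,1/6,0)$, and $d_0=d$.

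Thus $x_1=\tau\Pi x_0$, where $\Pi e_j=e_{j+1}$. By (26), cyclic symmetry and homogeneity, $x_k=\tau^k\Pi^kx_0$ for all $k$. □

### 5.2 Four or more objectives

We first construct growing solutions of the linearized method. Fix $\lambda\in\Delta$ with positive entries, and matrices $A_j\succ0$. A *linear run* is a sequence $\bar x_{k+1}=\bar x_k+\bar d_k$, with $\bar d_k\ne0$, such that

$$B_k^\lambda\bar d_k=-A^\lambda\bar x_k \tag{27}$$

and $B_{k+1}^j$ is the update of $B_k^j\succ0$ with the pair $(\bar d_k,A_j\bar d_k)$. The number of objectives can always be increased by repeating one objective and splitting its weight.

**Lemma 3** *There is a linear run in $\mathbb R^4$, indexed by $k\in\mathbb Z$, with four equally weighted objectives and matrices of the form (25), such that $\bar x_{k+4}=-2\bar x_k$. No two of $\bar x_0,\dots,\bar x_3$ are proportional.*

*Proof* Take $p=4$, $Q_0=Q_1=1/100$, $Q_2=Q_3=100$, and

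$$N_0=\begin{pmatrix}20500&-20000&4000&0\\-20000&19560&-3860&0\\4000&-3860&1000&0\\0&0&0&0\end{pmatrix},\qquad
N_1=\begin{pmatrix}0&0&0&0\\0&14000&-10000&-1000\\0&-10000&8600&290\\0&-1000&290&250\end{pmatrix},$$

$$N_2=\begin{pmatrix}750&0&-40&-160\\0&0&0&0\\-40&0&3&7\\-160&0&7&43\end{pmatrix},\qquad
N_3=\begin{pmatrix}926&-295&0&-38\\-295&100&0&10\\0&0&0&0\\-38&10&0&4\end{pmatrix}.$$

After the zero row and column are deleted, the leading principal minors are as follows.

| Matrix | Order 1 | Order 2 | Order 3 |
|---|---|---|---|
| $N_0$ | 20 500 | 980 000 | 178 200 000 |
| $N_1$ | 14 000 | 20 400 000 | 1 122 600 000 |
| $N_2$ | 750 | 650 | 4 000 |
| $N_3$ | 926 | 5 575 | 9 500 |

Hence, for small $\varepsilon>0$, the matrices

$$A_0=N_0+\varepsilon\operatorname{diag}(100,0,-101,1),\qquad A_1=N_1+\varepsilon\operatorname{diag}(1,-1,0,0),$$

$$A_2=N_2+\varepsilon\operatorname{diag}(-101,1,1,0),\qquad A_3=N_3+\varepsilon\operatorname{diag}(0,0,100,-1)$$

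are positive definite. The terms in $\varepsilon$ cancel in $A:=\sum_jA_j$ and in each vector $b_k:=\frac1{99}\sum_jq_k^jA_je_k$. Direct addition gives

$$A=99\begin{pmatrix}224&-205&40&-2\\-205&340&-140&-10\\40&-140&97&3\\-2&-10&3&3\end{pmatrix},\qquad
\begin{aligned}b_0&=(19,-5,0,-2),\\ b_1&=(-205,200,-40,0),\\ b_2&=(0,-140,100,10),\\ b_3&=(-40,0,3,7).\end{aligned}$$

Put $\bar x_0=-\frac13(1,1,1,1)$ and $\bar d_k=e_k$ for $0\le k\le3$. Then $-A\bar x_k=99b_k$ for these $k$, which is (27) by (26). Also $\bar x_4=-2\bar x_0$. Extend the sequence by $\bar x_{k+4}=-2\bar x_k$. □

With eight objectives, this run can be reached from identity matrices.

**Lemma 4** *There is a linear run in $\mathbb R^7$, with eight objectives and identity initial matrices, whose steps are unbounded.*

*Proof* Use the data of Lemma 3. Put $\gamma_j=e_3^TM_je_3$ and $\bar\gamma=\frac14\sum_j\gamma_j=\frac14(297+99\varepsilon)$. Let $D$ be diagonal, with $D_{33}=0$ and $D_{j-1,j-1}=(M_j)_{j-1,j-1}/\gamma_j$ for $j=1,2,3$. These three entries are positive and of order $\varepsilon$.

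The matrix

$$M_j-M_je_3e_3^TM_j/\gamma_j-\gamma_jD$$

has zero rows and columns with indices $3$ and $j-1$. As $\varepsilon\to0$, its remaining block tends to a positive definite matrix, by the minors above. For small $\varepsilon$ it therefore equals $\gamma_jP_j^TP_j$, where $P_j$ is a $3\times4$ matrix with $P_je_3=P_je_{j-1}=0$.

Now work in $\mathbb R^4\times\mathbb R^3$, extending $D$ and the earlier vectors by zeros. Let $u_1,u_2,u_3$ be the new coordinate vectors, and put $u_4=e_3$. Replace objective $j$ by two objectives $(j,\pm)$, each of weight $1/8$. For the objective $(j,\pm)$, define

$$w_l=u_l\pm(\text{row }l\text{ of }P_j)^T\quad(l\le3),\qquad w_4=M_je_3/\gamma_j,\qquad \tilde M_{j,\pm}=\gamma_j\Big(D+\sum_{l=1}^4w_lw_l^T\Big).$$

We have $w_l^Tu_i=1$ for $l=i$, and $w_l^Tu_i=0$ otherwise. Since the $u_i$ span $\ker D$, the matrix $\tilde M_{j,\pm}$ is positive definite. Its leading block is $M_j$, and row $j-1$ has no off-diagonal entries.

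Obtain $\tilde A_{j,\pm}$ by multiplying the diagonal entry of that row by $Q_j$, and define $\tilde B_k^{j,\pm}$ as in (25). Relations (26) still hold. The off-diagonal blocks cancel in the weighted averages. So $(\bar x_k)_{k\ge0}$ is a linear run for the enlarged data.

We now add four steps before it. Put $t_1=t_2=t_3=1$, $t_4=-2/\varepsilon$, and

$$z_5=\bar x_0,\qquad z_l=z_{l+1}-t_lu_l,\qquad \pi_l=-\frac{\tilde A^\lambda z_l}{\bar\gamma t_l}\qquad(1\le l\le4).$$

Since $\tilde A^\lambda=\operatorname{diag}(A/4,\bar\gamma I)$, we have $\pi_l^Tu_i=0$ for $i<l$, and $\pi_l^Tu_l=1$. For $l=4$, the last identity is $-198+297t_4=(297+99\varepsilon)t_4$. Thus $D+\sum_l\pi_l\pi_l^T$ is positive definite.

Start at $z_1$, with all eight matrices equal to $\bar\gamma(D+\sum_l\pi_l\pi_l^T)$. We claim that the matrix of $(j,\pm)$ at $z_l$, for $l\le 4$, is

$$\gamma_j\Big(D+\sum_{i<l}w_iw_i^T+\sum_{i\ge l}\pi_i\pi_i^T\Big),$$

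with $\bar\gamma$ in place of $\gamma_j$ when $l=1$. The average of these matrices maps $u_l$ to $\bar\gamma\pi_l$, so (27) gives the step $t_lu_l$. Since $\tilde A_{j,\pm}u_l=\gamma_jw_l$, the update (2) replaces $\pi_l$ by $w_l$ and makes the prefactor $\gamma_j$. The only exception is $j=0$, $l=4$, where $\gamma_0$ is replaced by $Q_0\gamma_0$ in both places.

This proves the claim, and shows that the run reaches $\bar x_0$ with the matrices $\tilde B_0^{j,\pm}$. A linear change of variables turns the common initial matrix into $I$. □

We now pass from linear runs to Algorithm 1. Prescribing the iterates first and interpolating the objectives afterwards is a familiar device in counterexamples for BFGS (Dai 2002).

**Theorem 3**

1. *For every $m\ge4$, there are strongly convex objectives on $\mathbb R^{m+3}$ with Hölder continuous Hessians and a regular efficient solution $0$ with the following property. For suitable fixed matrices $B_0^j\succ0$, there are starting points tending to $0$ whose SS-BFGS iterates all reach one fixed nonzero point.*
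2. *For every $m\ge8$, there are strongly convex quadratic objectives on $\mathbb R^{m+6}$ with a regular efficient solution $0$ with the following property. With $B_0^j=I$, there are starting points tending to $0$ along which $\sup_k\|d_k\|/\|d_0\|\to\infty$.*

*Proof* Take the linear run of Lemma 3 for Part 1, and that of Lemma 4 for Part 2. Increase its number of objectives to $m$, and call its space $Z$. We work in $Z\times\mathbb R^{m-1}$. Extend each $A_j$, and in Part 1 each $M_j$, by an identity block. In Part 1, the matrices $B_k^j$ are again given by (25).

Choose affinely independent vectors $c^j\in\{0\}\times\mathbb R^{m-1}$ with $c^\lambda=0$. If the objectives are strongly convex and $\nabla F_j(0)=c^j$, then $0$ is a regular efficient solution.

**Linearization.** Let $d(g,B)$ be the solution of (4). At $g=c$, conditions (5) hold with $d=0$, $\alpha=0$ and the positive multiplier $\lambda$. Treat all these conditions as equalities. Their linearization in a direction $v=(v^j)$ is

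$$v^\lambda+B^\lambda\dot d+\sum_j\dot\lambda^jc^j=0,\qquad (c^j)^T\dot d=\dot\alpha\ \text{ for all }j,\qquad \sum_j\dot\lambda^j=0.$$

Averaging the middle equations gives $\dot\alpha=0$, and hence $\dot d\in Z$. The first equation then determines $\dot d$ through

$$\dot d\in Z,\qquad v^\lambda+B^\lambda\dot d\perp Z. \tag{28}$$

Affine independence determines $\dot\lambda$. By the implicit function theorem, $d(g,B)$ is smooth near $(c,B)$ for every tuple $B$ of positive definite matrices. It vanishes at $g=c$, and its derivative in $g$ there is given by (28).

**Part 1.** Define smooth maps near $c$ by

$$\Phi_k(g)=\big(g^j+B_{k+1}^j\,d(g,B_k)\big)_j .$$

They have period four in $k$, and they fix $c$. Put $v_k=(A_j\bar x_k)_j$. By (26)–(28), $\Phi_k'(c)v_k=v_{k+1}$. Write

$$\Phi_3\circ\Phi_2\circ\Phi_1\circ\Phi_0(c+z)=c+\Lambda z+R(z).$$

Then $\Lambda v_0=-2v_0$, $R(z)=O(\|z\|^2)$ and $R'(z)=O(\|z\|)$.

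We construct an orbit leaving $c$ by the Lyapunov–Perron argument. Choose $\nu\in(0,1)$ so that $\beta=2^{1+\nu}$ is not the modulus of an eigenvalue of $\Lambda$. For a negative integer $i_0$, consider

$$h_{i+1}-\beta^{-1}\Lambda h_i=\begin{cases}\beta^{-i-1}R\big((-2)^iv_0+\beta^ih_i\big),&i<i_0,\\0,&i\ge i_0.\end{cases}$$

The matrix $\beta^{-1}\Lambda$ has no eigenvalue on the unit circle. So the left-hand side is a boundedly invertible operator on bounded two-sided sequences. On the unit ball, the right-hand side has norm $O((4/\beta)^{i_0})$ and Lipschitz constant $O(2^{i_0})$. For sufficiently negative $i_0$, the contraction principle gives a bounded solution.

Put $k_0=4i_0$ and $g_{4i}=c+(-2)^iv_0+\beta^ih_i$ for $i\le i_0$. Fill in the other indices by $g_{k+1}=\Phi_k(g_k)$; this relation then holds for all $k<k_0$. Define $d_k=d(g_k,B_k)$ and $x_k=\sum_{l<k}d_l$. With $t_k=2^{k/4}$, as $k\to-\infty$,

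$$g_k=c+v_k+O(t_k^{1+\nu}),\qquad d_k=\bar d_k+O(t_k^{1+\nu}),\qquad x_k=\bar x_k+O(t_k^{1+\nu}).$$

In particular, $r_k^j:=g_k^j-c^j-A_jx_k=O(t_k^{1+\nu})$.

By Lemma 3, $\|\bar x_k-\bar x_l\|/(t_k+t_l)$ is bounded away from zero for $k\ne l$. After decreasing $k_0$, we have $d_k\neq0$ for $k\le k_0$. We can also fix $\zeta>0$ so that the balls $G[x_k,\zeta t_k]$, $k\le k_0$, are disjoint and avoid $0$.

Let $\phi$ be smooth, supported in the unit ball, and equal to one near the origin. Put

$$F_j(x)=(c^j)^Tx+\tfrac12x^TA_jx+\sum_{k\le k_0}\phi\Big(\frac{x-x_k}{\zeta t_k}\Big)(r_k^j)^T(x-x_k).$$

The derivatives of order $s\le3$ of the $k$th summand are $O(t_k^{2+\nu-s})$, and the supports are disjoint. The sum is therefore of class $C^2$ with a $\nu$-Hölder Hessian. Its gradient vanishes at $0$, and its Hessian is uniformly $O(t_{k_0}^\nu)$. Decreasing $k_0$ again makes every $F_j$ strongly convex.

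By construction, $\nabla F_j(x_k)=g_k^j$ and $y_k^j=B_{k+1}^jd_k=B_k^jd_k/q_k^j$. By Lemma 1, the update produces $B_{k+1}^j$. Thus Algorithm 1, started at $x_{4i}$ with the fixed matrices $B_0^j$, follows this orbit to $x_{k_0}\ne0$ whenever $4i<k_0$. Since $x_{4i}\to0$ as $i\to-\infty$, Part 1 follows.

**Part 2.** Renumber the linear run so that it starts at $k=0$. Take $F_j(x)=(c^j)^Tx+\frac12x^TA_jx$, $x_0=t\bar x_0$ and $B_0^j=I$.

The update (2) is continuous at nonzero steps, and is unchanged by a common scaling of $d$ and $y$. Induction on $k$, using (28), therefore shows that $x_k/t\to\bar x_k$ and $d_k/t\to\bar d_k$ as $t\to0$. At each stage the matrices converge to positive definite block diagonal matrices, whose blocks on $Z$ are those of the linear run. The steps $\bar d_k$ are unbounded, so the assertion follows. □

## 6 Discussion and conclusion

The three updates of Morovati et al. (2018) behave differently once the assumption on the generated matrices is removed. For BFGS and H-BFGS, the assumption is unnecessary near a solution with positive definite Hessians.

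For SS-BFGS, consider regular solutions with positive definite, Dini continuous Hessians. Local stability holds for all such problems and all positive definite initial matrices if and only if $m\le3$. In that range the convergence is six-step Q-superlinear. Regularity can be dropped for $m\le2$, while for $m=3$ the superlinear rate can fail without it.

The results have the following limits.

- Theorem 1 assumes Dini continuity, which the earlier theorem does not. Its constants come from a compactness argument and are not explicit.
- Part 1 of Theorem 3 proves escape from a fixed neighbourhood. It does not exclude later convergence to another efficient solution, and its initial matrices are not identities.
- For identity initial matrices, we have disproved the step estimate of Theorem 1 only for $m\ge8$. The cases $4\le m\le7$ remain open.
- Outside case (iii), we have not decided local convergence at nonregular solutions with three objectives.
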